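# Optimal Randomized Transmission and Exact Stabilization Limits under Jamming Attacks of Limited Duration and Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communication and control over a jammed channel are studied. Packets are instantaneous, attempts must be at least $\Delta$ apart, and the transmitter cannot sense the channel between attempts. The attacker observes all past attempts. Its average duration ratio is at most $\rho\in(0,1)$ and its average frequency is at most $\sigma\in(0,\infty]$, with arbitrary finite burst allowances. Known results for periodic transmission require $\rho+\sigma\Delta<1$. We show that the largest rate of successful transmissions that a randomized protocol can guarantee is exactly $\max\{1-\rho-\sigma\Delta,(1-\sqrt\rho)^2\}/\Delta$. We also find the optimal decay rate of every negative exponential moment of the number of successes. In each case it is optimal either to transmit periodically or to wait $\Delta$ plus an exponential time. For linear plants with acknowledged packets and state-independent timing, we obtain a data-rate condition for moment stabilizability that is necessary and sufficient apart from the case of equality. With unquantized packets, the threshold does not depend on $\sigma$ once $\rho+\sigma\Delta\ge1$.

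## 1 Introduction

A feedback loop that is closed over a wireless link can be opened by anyone able to emit interference. Such jamming attacks require no model of the plant, and they have become a central topic in the security of control systems (Cetinkaya, Ishii and Hayakawa, 2019).

The standard attack model, due to De Persis and Tesi (2015), bounds the average duration ratio of the attacks by $\rho$ and their average frequency by $\sigma$. For transmissions with period $\Delta$, Feng and Tesi (2017) showed that a predictor-based controller stabilizes every stabilizable linear plant if

$$\rho+\sigma\Delta<1. \tag{1}$$

Beyond this bound, periodic transmissions can be blocked completely. A condition of the same form appears in consensus (Senejohnny, Tesi and De Persis, 2018), and the data-rate bounds of Feng, Cetinkaya, Ishii, Tesi and De Persis (2021) grow as $1/(1-\rho-\sigma\Delta)$.

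Cetinkaya, Kikuchi, Hayakawa and Ishii (2020) observed that (1) is a consequence of predictable timing. In their protocol, each agent draws one uniformly distributed attempt time per slot. Against two types of attackers, they proved that infinitely many attempts succeed at any attack frequency, which is enough for practical consensus of integrators. An unstable plant needs more, since successes must be frequent and long outages must be rare. Moreover, their attempts can be arbitrarily close together, whereas $\Delta$ in (1) is the shortest gap that the network permits. The question is therefore what replaces (1) when this physical restriction is kept and *all* randomized protocols are allowed.

We answer this question for instantaneous packets, a transmitter that does not sense the channel between attempts, and attackers that know the protocol and all past attempts. As in Feng and Tesi (2017), a guarantee must hold for all values of the additive constants in the attack bounds. There are three results.

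First, the optimal guaranteed rate of successes is $\max\{1-\rho-\sigma\Delta,(1-\sqrt\rho)^2\}/\Delta$. Randomization increases this rate exactly when $\sigma\Delta>2(\sqrt\rho-\rho)$, which includes part of the region (1).

Second, we find the optimal decay rate of $\mathbb E[e^{-\xi S(t)}]$ for every $\xi\in(0,\infty]$, where $S(t)$ counts the successes up to time $t$. The optimum is attained by a protocol with a single parameter and no acknowledgements.

Third, we characterize $p$th moment stabilizability of linear plants with acknowledged $R$-bit packets and state-independent timing, except in the case of equality. When packets are unquantized and (1) fails, the threshold is

$$p\lambda_1\Delta<w+\frac1w-2,\qquad we^{w}=\frac e\rho,$$

where $\lambda_1$ is the largest real part of an eigenvalue of the plant. Thus a frequency bound either allows every stabilizable plant to be stabilized or has no effect on the threshold.

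The main difficulty is the converse. We need one attacker that is effective against every protocol and obeys both bounds on every time window. Ours assigns prices to jamming time and to new attacks. It then starts each attack at a random time whose law makes the expected priced outcome independent of the transmitter's choice. The prices are updated as in approachability (Blackwell, 1956) and the drift-plus-penalty method (Neely, 2010), which we use in multiplicative form.

Several other ideas are borrowed. That a Poisson clock sees time averages of a nonanticipating process is due to Wolff (1982). Exponential moments of the delivered bits govern moment stabilization over channels with given statistics (Minero, Franceschetti, Dey and Nair, 2009; Minero and Franceschetti, 2017). Our coding scheme combines adaptive allocation among modes (cf. Xu, Mo and Xie, 2015) with a Lyapunov function from queue scheduling (Venkataramanan and Lin, 2010). Among related models, Hespanha and Teel (2006) study renewal sampling without an adversary, and Awerbuch, Richa and Scheideler (2008) obtain constant-competitive throughput against adaptive jammers in slotted time. Xiao and Sun (2018) solve an age-of-information game in which the transmitter senses the channel.

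Section 2 describes the model. Section 3 analyzes the protocol, and Section 4 constructs the matching attacker. Section 5 treats stabilization. Examples and conclusions follow in Sections 6 and 7.

We write $|E|$ for Lebesgue measure, $z^+=\max\{z,0\}$, and $\mathbb N_0$ for the nonnegative integers. We use the convention $\infty\cdot0=0$, so that $\mathbb E[e^{-\xi S}]=\mathbb P[S=0]$ for $\xi=\infty$.

## 2 Communication Under Jamming Attacks

Throughout, $\Delta>0$, $\rho\in(0,1)$ and $\sigma\in(0,\infty]$ are fixed.

### 2.1 Jamming Attacks

The channel is jammed on a set $\mathcal A=\bigcup_j[a_j,a_j+\tau_j]$, where $\tau_j\ge0$ and $a_{j+1}>a_j+\tau_j$. Let $\overline{\mathcal A}(\tau,t)\triangleq\mathcal A\cap[\tau,t]$, and let $\mathcal I(\tau,t)$ be the number of starting times $a_j$ in $[\tau,t]$.

**Assumption 2.1.** There are $\kappa,\eta\ge0$ such that, for all $0\le\tau\le t$,

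$$|\overline{\mathcal A}(\tau,t)|\le\kappa+\rho(t-\tau),\qquad \mathcal I(\tau,t)\le\eta+\sigma(t-\tau). \tag{2}$$

For $\sigma=\infty$ the second inequality is omitted.

### 2.2 Protocols and Attack Strategies

Transmissions are attempted at times $t_k\in[0,\infty]$, $k\in\mathbb N_0$, where $t_k=\infty$ means that no further attempt is made. We set $\varphi_k=1$ if $t_k\notin\mathcal A$ and $\varphi_k=0$ otherwise. The numbers of successful and failed attempts in $[0,t]$ are $S(t)$ and $F(t)$. The transmitter and the attacker have independent random seeds $\omega_{\rm P}$ and $\omega_{\rm A}$.

**Definition 2.2.** A *protocol* selects each $t_k$ as a measurable function of $\omega_{\rm P}$ and $\varphi_0,\dots,\varphi_{k-1}$, subject to

$$t_{k+1}\ge t_k+\Delta. \tag{3}$$

A *$(\kappa,\eta)$-attacker* decides whether $t\in\mathcal A$ by a measurable function of $t$, $\omega_{\rm A}$, and the attempt times in $[0,t)$. It must satisfy (2) for every seed and every sequence of attempts obeying (3). An *attacker* is a $(\kappa,\eta)$-attacker for some finite $\kappa,\eta$.

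An attacker can thus stop immediately after blocking a packet, but it cannot use its observation of a packet to destroy that same packet.

**Remark 2.3.** No deterministic protocol guarantees a success rate above $(1-\rho-\sigma\Delta)^+/\Delta$. To see this for finite $\sigma$, divide time into windows of large length $T$. The attacker jams the first $\rho T$ time units of each window. It then places pulses on up to $\lfloor\sigma T\rfloor-1$ further attempts, whose times it can compute. At most $(1-\rho-\sigma\Delta)^+T/\Delta+3$ attempts per window succeed. The case $\sigma=\infty$ follows a fortiori.

### 2.3 Throughput and Reliability

The two quantities that will be shown to be optimal are

$$C\triangleq\frac1\Delta\max\big\{1-\rho-\sigma\Delta,\ (1-\sqrt\rho)^2\big\} \tag{4}$$

and, for $\xi\in(0,\infty]$,

$$\Lambda(\xi)\triangleq\sup_{r,\beta}\Big\{\Big(1-\frac\rho r\Big)\frac{\ell_\xi(r,\beta)}\Delta-\beta\sigma\Big\},\qquad \ell_\xi(r,\beta)\triangleq-\ln\big(re^{-\beta}+(1-r)e^{-\xi}\big). \tag{5}$$

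The supremum is over $r\in[\rho,1]$ and finite $\beta\in[0,\xi]$. For $\sigma=\infty$ only $\beta=0$ is allowed.

**Lemma 2.4.**

(a) $\Lambda$ is positive, nondecreasing and continuous on $(0,\infty)$, and $\Lambda(\xi)\to\Lambda(\infty)$ as $\xi\to\infty$. The supremum in (5) is attained whenever it is finite.

(b) If (1) holds, then $\Lambda(\infty)=\infty$. Otherwise $\beta=0$ is optimal for every $\xi$, and

$$\Lambda(\infty)=\frac1\Delta\Big(w+\frac1w-2\Big),\quad\text{where } w>1 \text{ solves } we^w=e/\rho. \tag{6}$$

(c) We have

$$C=\max_{r\in[\rho,1],\,b\in[0,1]}\Big\{\Big(1-\frac\rho r\Big)\frac{1-r+rb}\Delta-b\sigma\Big\}. \tag{7}$$

Moreover, $\Lambda(\xi)\le C\xi$, and $\Lambda(\xi)/\xi\to C$ as $\xi\to0$.

*Proof.* (b) For $\xi=\infty$ and $r=1$, the expression in (5) equals $\beta(1-\rho-\sigma\Delta)/\Delta$, which is unbounded under (1). If (1) fails, the expression is nonincreasing in $\beta$ for all $\xi$ and $r$, because $\partial\ell_\xi/\partial\beta\le1$. The function $(1-\rho/r)\ln(1/r)$ vanishes at both ends of $[\rho,1]$. Its only stationary point satisfies $\ln(1/r)=r/\rho-1$, that is, $r=\rho w$. This gives (6).

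(a) Positivity follows from $\beta=0$ and $r\in(\rho,1)$. For finite $\xi$, the substitution $\beta=b\xi$ turns (5) into the maximum of a continuous function over a fixed compact set. Both $\ell_\xi$ and the range of $\beta$ increase with $\xi$, and $\ell_\xi\to\ell_\infty$ pointwise. Together with (b), this proves the claims.

(c) The expression in (7) is affine in $b$. Its maximum is $(1-\sqrt\rho)^2/\Delta$ for $b=0$ and $(1-\rho-\sigma\Delta)/\Delta$ for $b=1$. Jensen's inequality gives $\ell_\xi(r,b\xi)\le\xi(1-r+rb)$, and the difference is $O(\xi^2)$ uniformly in $r$ and $b$. ∎

## 3 Stochastic Communication Protocol with Dead Time

### 3.1 The Protocol

**Definition 3.1.** Let $\mu\in(0,\infty]$ and $b_0\in[0,\Delta]$. The protocol $\mathsf P(\mu)$ is given by

$$t_k=b_k+s_k,\qquad b_{k+1}=t_k+\Delta,$$

where the $s_k$ are independent exponential variables with rate $\mu$. For $\mu=\infty$ we set $s_k=0$, which is periodic transmission.

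We call $[b_k,t_k]$ the $k$th *waiting period*. Let $J(t)$ be the amount of jammed time in $[0,t]$ that lies in waiting periods.

### 3.2 Performance Analysis

We first show that, in addition to any jamming during waiting periods, each failure costs the attacker a new attack or a full dead time.

**Lemma 3.2.** Under $\mathsf P(\mu)$,

$$F(t)\le1+\mathcal I(0,t)+\frac{|\overline{\mathcal A}(0,t)|-J(t)}\Delta. \tag{8}$$

*Proof.* Let $t_k\le t$ be a failed attempt with $k\ge1$. The attack interval containing $t_k$ either starts in $(t_{k-1},t_k]$ or contains $(t_{k-1},b_k)$. The intervals $(t_{k-1},b_k)$ have length $\Delta$ and are disjoint from each other and from the waiting periods. ∎

Now fix $\xi$ with $\Lambda(\xi)<\infty$ and a maximizer $(r,\beta)$ of (5). Put

$$\ell\triangleq\ell_\xi(r,\beta),\qquad\psi\triangleq\frac\ell\Delta,\qquad\alpha\triangleq\frac\psi r,\qquad\mu_\xi\triangleq\frac\psi{1-e^{\ell-\xi}}, \tag{9}$$

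with $\mu_\xi=\infty$ if $\beta=\xi$. Then $\ell>0$ and

$$\beta\le\ell\le\alpha\Delta,\qquad\psi-\alpha\rho-\beta\sigma=\Lambda(\xi). \tag{10}$$

**Lemma 3.3.** Under $\mathsf P(\mu_\xi)$, for every attacker and $t\ge0$,

$$\mathbb E\big[e^{-\xi S(t)-\beta F(t)-\alpha J(t)}\big]\le e^{-\psi(t-\Delta)}. \tag{11}$$

*Proof.* If $\beta=\xi$, then $\psi=\xi/\Delta$, and (11) follows from $S(t)+F(t)\ge t/\Delta-1$.

Let $\beta<\xi$ and write $\mu=\mu_\xi$. Since $1-e^{\ell-\xi}=re^\ell(e^{-\beta}-e^{-\xi})$, we have

$$\mu e^{\ell-\xi}=\mu-\psi,\qquad\mu e^\ell(e^{-\beta}-e^{-\xi})=\alpha. \tag{12}$$

Let $\mathcal H_k$ be generated by $\omega_{\rm A},t_0,\dots,t_{k-1}$. Let $\chi_k(s)\in\{0,1\}$ indicate whether $b_k+s$ would be jammed if no attempt were made in $[b_k,b_k+s)$, and put $j_k(s)\triangleq\int_0^s\chi_k$. These functions are determined by $\mathcal H_k$, the variable $s_k$ is independent of $\mathcal H_k$, and $\varphi_k=1-\chi_k(s_k)$. With $y=t-b_k$, define

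$$Z_k\triangleq\begin{cases}\exp\big(\psi(s_k+\Delta)-\alpha j_k(s_k)-\xi\varphi_k-\beta(1-\varphi_k)\big),&t_k\le t,\\ \exp\big(\psi y-\alpha j_k(y)\big),&b_k\le t<t_k,\\ 1,&t<b_k.\end{cases}$$

On $\{b_k\le t\}$, the identities (12) give

$$\mathbb E[Z_k\mid\mathcal H_k]=\int_0^y\big(\mu-\psi+\alpha\chi_k(s)\big)e^{-(\mu-\psi)s-\alpha j_k(s)}\,ds+e^{-(\mu-\psi)y-\alpha j_k(y)}=1.$$

Since $Z_k=1$ for $k>t/\Delta$, it follows that $\mathbb E[\prod_kZ_k]=1$. In this product, the coefficients of $\psi$ add up to at least $t-b_0\ge t-\Delta$. The other terms add up to $-\xi S(t)-\beta F(t)-\alpha J(t)$. ∎

We can now state what the protocol guarantees.

**Theorem 3.4.**

(i) Let $\mu=\infty$ if $\sigma\Delta\le2(\sqrt\rho-\rho)$, and $\mu=(\rho^{-1/2}-1)/\Delta$ otherwise. Under $\mathsf P(\mu)$, for every attacker, $\liminf_{t\to\infty}S(t)/t\ge C$ almost surely.

(ii) Let $\xi\in(0,\infty]$ satisfy $\Lambda(\xi)<\infty$. Under $\mathsf P(\mu_\xi)$, for every $(\kappa,\eta)$-attacker,

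$$\mathbb E[e^{-\xi S(t)}]\le e^{\ell+\alpha\kappa+\beta(1+\eta)}\,e^{-\Lambda(\xi)t},\qquad t\ge0. \tag{13}$$

*Proof.* (ii) By (8), the inequality $\beta\le\alpha\Delta$, and (2),

$$\beta F(t)+\alpha J(t)\le\beta(1+\eta)+\alpha\kappa+(\beta\sigma+\alpha\rho)t.$$

Substituting this into (11) and using (10) gives (13).

(i) The condition $\sigma\Delta\le2(\sqrt\rho-\rho)$ says that the first term attains the maximum in (4). In this case (8) gives

$$S(t)\ge(1-\rho-\sigma\Delta)\,t/\Delta-2-\eta-\kappa/\Delta. \tag{14}$$

In the other case, with the notation of the previous proof,

$$\mathbb E[1-\varphi_k\mid\mathcal H_k]=\int_0^\infty\mu e^{-\mu s}\chi_k(s)\,ds=\mu\,\mathbb E[j_k(s_k)\mid\mathcal H_k].$$

Hence the variables $1-\varphi_k-\mu j_k(s_k)$ are martingale differences with bounded second moments. By the strong law for martingales and (2), at most $\mu\rho t_N+o(N)$ of the first $N$ attempts fail, almost surely. Since $t_N/N\to\Delta+1/\mu$, we obtain

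$$\liminf_{t\to\infty}\frac{S(t)}t\ge\frac\mu{1+\mu\Delta}-\mu\rho=\frac{(1-\sqrt\rho)^2}\Delta.\qquad∎$$

The periodic bound (14) is essentially that of Feng et al. (2021). It shows that long outages are impossible under (1), in agreement with $\Lambda(\infty)=\infty$.

The protocols in Theorem 3.4 use neither acknowledgements nor the values of $\kappa$ and $\eta$. If several agents run independent copies on a shared channel, the theorem holds for each of them, because the other agents' attempt times can be included in $\omega_{\rm A}$.

## 4 Worst-Case Communication-Aware Jamming

In this section we show that no protocol improves on the rates in Theorem 3.4.

### 4.1 The Attack Strategy

Fix $\delta>0$. The strategy has three versions: one for throughput, one for finite $\xi$, and one for outages.

| Version | $\xi$ | $\theta$ | $\bar\psi$ |
|---|---|---|---|
| T | $1$ | $C$ | $1/\Delta$ |
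| M | finite | $\Lambda(\xi)$ | $\xi/\Delta$ |
| O, only when (1) fails | $\infty$ | $\Lambda(\infty)$ | $(2\ln m)/\Delta$ |

Let $\bar\beta\triangleq\xi/(\sigma\Delta)$ if (1) holds and $\bar\beta\triangleq0$ otherwise, and set

$$H\triangleq\max\Big\{\frac\Delta{1-\rho},\frac{1+\bar\beta}\delta\Big\},\qquad m\triangleq\Big\lceil\frac{2(H+\Delta)}{\rho\Delta}\Big\rceil.$$

In all versions $0<\theta<\bar\psi$. This follows from Lemma 2.4, from $C<1/\Delta$, and, in version O, from $\Delta\Lambda(\infty)\le\ln(1/\rho)$.

The attacker works in rounds $[\vartheta_i,\vartheta_{i+1})$, with $\vartheta_0=0$. It keeps a price $\alpha_i\ge0$ for jamming time and a price $\beta_i\ge0$ for starting an attack, with $\alpha_0=\beta_0=0$. At time $\vartheta_i$ it computes

$$\psi_i\triangleq\theta+\alpha_i\rho+\beta_i\sigma \tag{15}$$

and draws a *plan* $P\subset[0,\infty)$ in one of three modes.

- **Saving mode**, if $\psi_i\ge\bar\psi$. In versions T and M, $P$ is empty. In version O, $P$ is drawn uniformly from $m$ closed intervals of length $\rho\Delta/2$ that cover $[0,H+\Delta]$.
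- **Long mode**, if $\alpha_i\le\psi_i<\bar\psi$. Here $P=[0,\infty)$.
- **Random mode**, in the remaining case. Let $r\triangleq\psi_i/\alpha_i\in(\rho,1)$. Then $P=[U,\infty)$, where $U=0$ with probability $r$. With probability $1-r$, the variable $U$ is exponential with rate $\psi_i$ in versions M and O, and $U=\infty$ in version T.

Independently, the attacker draws a deadline $G$ uniformly from $\{H,H+\Delta\}$.

Let $\vartheta_i+s$ be the first attempt at or after $\vartheta_i$. In long mode, let it instead be the first attempt at or after $\vartheta_i+H$. We allow $s=\infty$. With $g\triangleq\min\{s,G\}$, the attacker jams the set $\vartheta_i+(P\cap[0,g])$ and then rests for time $\Delta$. Thus the round has length

$$D_i\triangleq\vartheta_{i+1}-\vartheta_i=g+\Delta\in[\Delta,H+2\Delta].$$

This rule is causal, since the attempts strictly before $\vartheta_i+t$ determine whether $t\le s$.

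Let $J_i$ be the jammed time in round $i$, let $I_i\in\{0,1\}$ be the number of attacks in it, and let $S_i$ be the number of successes in it. Put $y_i\triangleq J_i-\rho D_i$. Put $y_i'\triangleq I_i-\sigma D_i$ if (1) holds, and $y'_i\triangleq0$ otherwise. The prices are updated by

$$\alpha_{i+1}=(\alpha_i+\epsilon y_i)^+,\qquad\beta_{i+1}=(\beta_i+\epsilon y_i')^+. \tag{16}$$

To choose $\epsilon>0$, take a constant $Y$ that bounds $|y_i|$ and $|y_i'|$ and does not depend on $\epsilon$. We require

$$\epsilon Y^2\le\delta\Delta,\qquad\epsilon Y<\min\{\theta,\bar\psi-\theta\}. \tag{17}$$

If (1) fails, then $\beta_i=0$ for all $i$. In all cases, $\beta_i\le\bar\beta$ outside saving mode.

**Lemma 4.1.** The strategy is an attacker in the sense of Definition 2.2.

*Proof.* In saving mode $y_i,y_i'\le0$. In the other modes $\alpha_i<\bar\psi/\rho$ and $\beta_i\le\bar\beta$. Hence both prices are bounded by a constant $Q$. By (16), any sum of consecutive $y_i$, or of consecutive $y_i'$, is at most $Q/\epsilon$. Every window $[\tau,t]$ is covered by consecutive rounds of total length at most $t-\tau+2(H+2\Delta)$. This proves the duration bound, and also the frequency bound if (1) holds.

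Suppose that (1) fails. If $\alpha_i\le\epsilon Y$, then (17) implies that round $i$ is in long mode, where $y_i=(1-\rho)g-\rho\Delta\ge0$. Therefore $\alpha_{i+1}=\alpha_i+\epsilon y_i$ for all $i$, and any sum of consecutive $y_i$ is at least $-Q/\epsilon$. Since $I_i\Delta\le D_i-J_i$, sums over consecutive rounds satisfy

$$\Delta\sum I_i\le(1-\rho)\sum D_i+\frac Q\epsilon\le\sigma\Delta\sum D_i+\frac Q\epsilon.\qquad∎$$

The last step explains why $\sigma$ becomes irrelevant when (1) fails. An attacker that spends its whole duration budget, and never rests for less than $\Delta$, has average frequency at most $(1-\rho)/\Delta$.

### 4.2 Optimality of the Protocol

Fix any protocol. Let $\mathcal G_i$ be generated by $\omega_{\rm P}$ and the attacker's draws before round $i$. The time $\vartheta_i$, the prices, and the delay $s$ of round $i$ are $\mathcal G_i$-measurable. For $s$ in long mode, this holds because all attempts in $[\vartheta_i,\vartheta_i+H)$ fail regardless of $G$.

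By (3), we have $S_i\le1$, and only the attempt at $\vartheta_i+s$ can succeed in round $i$. Define

$$X_i\triangleq\xi S_i+\alpha_iJ_i+\beta_iI_i-(\psi_i+\delta)D_i.$$

**Lemma 4.2.** In versions M and O, $\mathbb E[e^{-X_i}\mid\mathcal G_i]\ge1$. In version T, $\mathbb E[X_i\mid\mathcal G_i]\le0$.

*Proof.* We condition on $\mathcal G_i$ and drop the index $i$. In random mode, (15) reads

$$\theta=(1-\rho/r)\psi-\beta\sigma. \tag{18}$$

In this mode $\beta\le\xi$. Indeed, if $\beta>\xi$, then $\psi<\xi/\Delta$ and (18) would give $\theta<\xi(1-\rho-\sigma\Delta)/\Delta$. This contradicts (4) in version T, and (5) evaluated at $(1,\xi)$ in version M. We may therefore compare (18) with (5) or (7), which yields

$$\psi\Delta\ge\ell_\xi(r,\beta)\ \text{ in versions M and O},\qquad\psi\Delta\ge1-r+r\beta\ \text{ in version T}. \tag{19}$$

*Versions M and O.* Let $W\triangleq e^{-X-\delta D}$. Call a value of $G$ *safe* if $s\notin(G,G+\Delta)$. For a safe value, either $s\le G$, or the attempt at $\vartheta+s$ lies beyond the round and $S=0$. We fix a safe value and consider each mode.

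In saving mode with finite $\xi$, we have $W\ge e^{\psi\Delta-\xi}\ge1$. In saving mode with $\xi=\infty$, the event $S=0$ has probability at least $1/m$. On this event,

$$W\ge e^{\psi\Delta-\alpha\rho\Delta/2}\ge e^{\psi\Delta/2}\ge m.$$

So $\mathbb E[W\mid G]\ge1$ in both cases.

In random mode, $\mathbb P[U>g]=(1-r)e^{-\psi g}$. Moreover, since $(1-r)\psi/(\alpha-\psi)=r$,

$$\mathbb E\big[e^{-\alpha(g-U)};\,U\le g\big]=re^{-\alpha g}+(1-r)\psi\,\frac{e^{-\psi g}-e^{-\alpha g}}{\alpha-\psi}=re^{-\psi g}.$$

If $U\le g$, then $(S,J,I)=(0,g-U,1)$. Otherwise $J=I=0$ and $S\le1$. Hence, by (19),

$$\mathbb E[W\mid G]\ge e^{\psi\Delta}\big(re^{-\beta}+(1-r)e^{-\xi}\big)\ge1. \tag{20}$$

In long mode, $S=0$ and $\alpha J\le\psi D$, so $W\ge e^{-\bar\beta}$.

We now average over $G$. If $s\le H$ and the mode is not long, both values are safe, and the claim follows. Otherwise $D\ge H$. At least one value is safe, because $(H,H+\Delta)$ and $(H+\Delta,H+2\Delta)$ are disjoint. Thus $\mathbb E[e^{-X}]\ge\frac12e^{\delta H-\bar\beta}\ge1$.

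*Version T.* In saving mode, $X\le1-\psi\Delta\le0$. In long mode, $X\le1+\bar\beta-\delta H\le0$. In random mode, $\mathbb E[\alpha J\mid G]=\alpha rg=\psi g$. If $s>H$, this gives $\mathbb E[X]\le1+\bar\beta-\delta H\le0$. If $s\le H$, it gives $\mathbb E[X]\le1-r+r\beta-\psi\Delta\le0$ by (19). ∎

The essential point is that the delay $s$ chosen by the transmitter has disappeared from (20). This leads to the converse of Theorem 3.4.

**Theorem 4.3.** Let $\delta>0$.

(i) There is an attacker such that, for every protocol, $\limsup_{t\to\infty}S(t)/t\le C+2\delta$ almost surely.

(ii) For each $\xi\in(0,\infty]$ with $\Lambda(\xi)<\infty$, there are an attacker and a constant $c>0$ such that, for every protocol,

$$\mathbb E[e^{-\xi S(t)}]\ge c\,e^{-(\Lambda(\xi)+2\delta)t},\qquad t\ge0. \tag{21}$$

*Proof.* Let $V_i\triangleq(\alpha_i^2+\beta_i^2)/(2\epsilon)$. By (15)–(17),

$$V_{i+1}-V_i\le\alpha_iy_i+\beta_iy_i'+\epsilon Y^2\le\alpha_iJ_i+\beta_iI_i-(\psi_i-\theta-\delta)D_i.$$

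We sum this inequality and use $V_0=0\le V_N$. For every $N$, the result is

$$\xi\sum_{i<N}S_i\le(\theta+2\delta)\vartheta_N+\sum_{i<N}X_i. \tag{22}$$

(i) Use version T. The $X_i$ are uniformly bounded, so Lemma 4.2 and the strong law for martingales give $\limsup_NN^{-1}\sum_{i<N}X_i\le0$ almost surely. Since $\Delta\le D_i\le H+2\Delta$, the claim follows from (22).

(ii) Use version M or O. By Lemma 4.2, $\exp(-\sum_{i<N}X_i)$ is a submartingale with initial value $1$. The first $N$ with $\vartheta_N>t$ is a bounded stopping time. At this time, $S(t)\le\sum_{i<N}S_i$ and $\vartheta_N\le t+H+2\Delta$. Optional stopping and (22) give

$$1\le e^{(\theta+2\delta)(t+H+2\Delta)}\,\mathbb E[e^{-\xi S(t)}].\qquad∎$$

These attackers do not depend on the protocol, so the bounds also apply to a transmitter that knows the attack strategy. Their constants $\kappa$ and $\eta$ depend on $\delta$. We do not determine the optimum for a prescribed pair $(\kappa,\eta)$, which can be larger.

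## 5 Stabilization Under Jamming Attacks

Consider the plant

$$\dot x(t)=Ax(t)+Bu(t)+v(t),\qquad x(t)\in\mathbb R^n, \tag{23}$$

where $(A,B)$ is stabilizable. The initial state and the measurable disturbance are deterministic and unknown, with $\|x(0)\|\le1$ and $\|v(t)\|\le1$.

A *design* consists of a protocol, an encoder and a controller. The encoder observes the state, receives acknowledgements, and sends $R$ bits per attempt. Here $R$ is a positive integer, or $R=\infty$ for unquantized packets. The controller computes $u$ causally from the delivered packets. Both may also use $\omega_{\rm P}$ and the past attempt times and outcomes. By Definition 2.2, the attempt times do not depend on $x$, so they carry no information about it.

**Definition 5.1.** Let $p>0$. The plant is *$p$th moment stabilizable* if there is a single design such that $\sup\mathbb E[\|x(t)\|^p]<\infty$ for each pair $(\kappa,\eta)$. The supremum is over $t\ge0$, $x(0)$, $v$, and all $(\kappa,\eta)$-attackers.

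Let $\lambda_1\ge\dots\ge\lambda_n$ be the real parts of the eigenvalues of $A$. Put $h(d)\triangleq\lambda_1+\dots+\lambda_d$ for $d=1,\dots,n$, and extend $h$ to $[1,n]$ by linear interpolation.

**Theorem 5.2.**

(i) The plant (23) is $p$th moment stabilizable if

$$\frac{p\,h(d)}d<\Lambda\Big(\frac{pR\ln2}d\Big)\quad\text{for all real }d\in[1,n]. \tag{24}$$

(ii) If the reverse strict inequality holds for some $d\in[1,n]$, then it is not. In that case there is one attacker under which $\sup_{x(0)}\mathbb E[\|x(t)\|^p]$ grows exponentially for every design, even with $v=0$.

*Proof.* Part (i) is proved in Appendix A. For (ii), we use a volume argument of the kind familiar from data-rate theorems (Nair and Evans, 2004). Let $\xi=pR\ln2/d$, and take the attacker of Theorem 4.3(ii) with $\Lambda(\xi)+2\delta<ph(d)/d$. Let $x(0)$ be uniform on the unit ball and independent of the seeds.

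Condition on both seeds. All attempt times and outcomes are then fixed. Hence $x(t)=e^{At}x(0)+z$, where $z$ takes at most $2^{RS(t)}$ values.

Let $\varsigma_1\ge\dots\ge\varsigma_n$ be the singular values of $e^{At}$. For fixed $z$ and $\varrho>0$, the points of the unit ball with $\|e^{At}x(0)+z\|\le\varrho$ lie in a box with sides $2\min\{1,\varrho/\varsigma_i\}$. Weyl's product inequality states that $\varsigma_1\cdots\varsigma_k\ge e^{h(k)t}$. These points therefore have probability at most $c_n\varrho^ke^{-h(k)t}$ for each $k=1,\dots,n$, where $c_n$ depends only on $n$. A weighted geometric mean of two consecutive bounds gives the same bound with $d$ in place of $k$. Consequently,

$$\mathbb P\big[\|x(t)\|\le\varrho\mid\omega_{\rm P},\omega_{\rm A}\big]\le c_n2^{RS(t)}\varrho^de^{-h(d)t}.$$

Choose $\varrho$ so that the right-hand side is $1/2$. For $R=\infty$, do so only on $\{S(t)=0\}$. We obtain

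$$\mathbb E[\|x(t)\|^p]\ge\tfrac12(2c_n)^{-p/d}\,e^{ph(d)t/d}\,\mathbb E[e^{-\xi S(t)}],$$

which grows exponentially by (21). ∎

Two cases have closed forms.

**Corollary 5.3.**

(a) Let $R=\infty$. If $\rho+\sigma\Delta<1$, every plant (23) is $p$th moment stabilizable. If $\rho+\sigma\Delta\ge1$, it is $p$th moment stabilizable when

$$p\lambda_1\Delta<w+\frac1w-2,\qquad we^w=\frac e\rho, \tag{25}$$

and it is not when the reverse strict inequality holds.

(b) Let $R<\infty$. The plant is $p$th moment stabilizable for all sufficiently small $p>0$ if

$$R>\frac{\Delta\log_2e\,\sum_i\lambda_i^+}{\max\{1-\rho-\sigma\Delta,\ (1-\sqrt\rho)^2\}}, \tag{26}$$

and for no $p>0$ if the reverse strict inequality holds.

*Proof.* Part (a) follows from Lemma 2.4(b), since $\max_dh(d)/d=\lambda_1$. For (b), write (24) as $h(d)<R\ln2\cdot\Lambda(\xi)/\xi$ with $\xi=pR\ln2/d$. We have $\max_dh(d)\le\sum_i\lambda_i^+$, with equality if $\lambda_1>0$. The claim now follows from Lemma 2.4(c). ∎

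The first assertion of (a) is the result of Feng and Tesi (2017), and the first term in the denominator of (26) is the factor in Feng et al. (2021). Those works give deterministic bounds on the state. The additional region obtained here concerns moments.

## 6 Numerical Examples

Table 1 evaluates the formulas for three duration ratios. The last two columns apply whenever (1) fails.

*Table 1. Critical frequencies and optimal rates.*

| $\rho$ | $\sigma\Delta$ above which randomization raises throughput | $\sigma\Delta$ at which (1) fails | $\Delta C$ | $\Delta\Lambda(\infty)$ |
|---|---|---|---|---|
| 0.2 | 0.494 | 0.8 | 0.306 | 0.459 |
| 0.5 | 0.414 | 0.5 | 0.0858 | 0.102 |
| 0.8 | 0.189 | 0.2 | 0.0111 | 0.0118 |

Next, consider the example of Feng and Tesi (2017), with $A=\begin{bmatrix}1&1\\0&1\end{bmatrix}$, $B=I$ and $\Delta=0.1$. We take $p=2$. If packets are unquantized and (1) fails, then (25) gives the critical duration ratio $\rho\approx0.367$. Below this value, the plant can be stabilized in mean square at every attack frequency.

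For finite $R$, condition (24) becomes $\Delta\Lambda(R\ln2)>0.2$. Let $\rho=0.2$ and $\sigma=7.5$, so that (1) holds. The periodic bound of Feng et al. (2021) requires a total of more than $5.77$ bits, hence six bits per packet. The choice $(r,\beta)=(0.4,0)$ in (5) gives $\Delta\Lambda(2\ln2)\ge0.298$. Two bits therefore suffice in mean square, and they continue to suffice for $\sigma=\infty$. Maximizing in (5) gives $\Delta\Lambda(\ln2)\approx0.179$, so no design works with one bit.

## 7 Conclusion

We determined the optimal throughput and reliability of a channel with a minimum inter-transmission time under causal jamming of limited duration and frequency. Waiting for a dead time plus an exponential time, with periodic transmission as a limiting case, is optimal among all protocols in this model. The resulting condition for moment stabilization of linear plants is exact apart from the case of equality.

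That case remains open, as does the optimum for prescribed $\kappa$ and $\eta$. Packets of positive length, carrier sensing and state-dependent timing lie outside the model considered here.

## References

Awerbuch, B., Richa, A. and Scheideler, C. (2008). A jamming-resistant MAC protocol for single-hop wireless networks. *Proc. ACM PODC*, 45–54.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6, 1–8.

Cetinkaya, A., Ishii, H. and Hayakawa, T. (2019). An overview on denial-of-service attacks in control systems: Attack models and security analyses. *Entropy* 21(2), 210.

Cetinkaya, A., Kikuchi, K., Hayakawa, T. and Ishii, H. (2020). Randomized transmission protocols for protection against jamming attacks in multi-agent consensus. *Automatica* 117, 108960.

De Persis, C. and Tesi, P. (2015). Input-to-state stabilizing control under denial-of-service. *IEEE Trans. Autom. Control* 60(11), 2930–2944.

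Feng, S., Cetinkaya, A., Ishii, H., Tesi, P. and De Persis, C. (2021). Networked control under DoS attacks: Tradeoffs between resilience and data rate. *IEEE Trans. Autom. Control* 66(1), 460–467. Preprint version: arXiv:1809.04892.

Feng, S. and Tesi, P. (2017). Resilient control under denial-of-service: Robust design. *Automatica* 79, 42–51. Preprint version: arXiv:1603.02564.

Hespanha, J. P. and Teel, A. R. (2006). Stochastic impulsive systems driven by renewal processes. *Proc. MTNS*.

Minero, P. and Franceschetti, M. (2017). Anytime capacity of a class of Markov channels. *IEEE Trans. Autom. Control* 62(3).

Minero, P., Franceschetti, M., Dey, S. and Nair, G. N. (2009). Data rate theorem for stabilization over time-varying feedback channels. *IEEE Trans. Autom. Control* 54(2), 243–255.

Nair, G. N. and Evans, R. J. (2004). Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control Optim.* 43(2), 413–436.

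Neely, M. J. (2010). *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool.

Senejohnny, D., Tesi, P. and De Persis, C. (2018). A jamming-resilient algorithm for self-triggered network coordination. *IEEE Trans. Control Netw. Syst.* 5(3), 981–990.

Venkataramanan, V. J. and Lin, X. (2010). On wireless scheduling algorithms for minimizing the queue-overflow probability. *IEEE/ACM Trans. Netw.* 18(3).

Wolff, R. W. (1982). Poisson arrivals see time averages. *Oper. Res.* 30(2), 223–231.

Xiao, Y. and Sun, Y. (2018). A dynamic jamming game for real-time status updates. arXiv:1803.03616.

Xu, L., Mo, Y. and Xie, L. (2015). Mean square stabilization of vector LTI systems over power constrained lossy channels. arXiv:1510.08999.

## Appendix A. Proof of Theorem 5.2(i)

If (24) holds for $R=\infty$, then by Lemma 2.4(a) it holds for some finite $R$. We therefore assume $R<\infty$. The constants below do not depend on $t$, $x(0)$, $v$, or the particular $(\kappa,\eta)$-attacker.

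**Reduction to estimation.** The signal

$$\zeta(t)\triangleq x(t)-\int_0^te^{A(t-s)}Bu(s)\,ds$$

satisfies $\dot\zeta=A\zeta+v$. The encoder can compute it, because acknowledgements allow it to reproduce $u$. We will construct an estimate $\hat\zeta$ at the controller whose error $\tilde\zeta\triangleq\zeta-\hat\zeta$ satisfies

$$\sup_{t\ge0}\mathbb E\Big[\sup_{s\in[t,t+1]}\|\tilde\zeta(s)\|^p\Big]<\infty. \tag{A.1}$$

The controller then knows $x-\tilde\zeta$ and applies $u=K(x-\tilde\zeta)$, with $A+BK$ Hurwitz. By variation of constants, $\|x(t)\|$ is at most a constant plus a geometrically weighted sum of suprema of $\|\tilde\zeta\|$ over unit intervals. Its $p$th moment is bounded, by Minkowski's inequality if $p\ge1$ and by subadditivity if $p<1$.

The component of $\zeta$ in the stable subspace of $A$ is bounded, and we estimate it by zero. Removing this subspace preserves (24). In proving (A.1) we may thus assume $\lambda_n\ge0$.

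**Choice of constants.** By continuity of $\Lambda$ and compactness, there are $p'>p$, $q\ge2$ and $\varepsilon,\gamma>0$ such that

$$\nu\Big(\frac{h(d)}d+\varepsilon\Big)+2\gamma\le\Lambda\Big(\frac{\nu R\ln2}d\Big),\qquad d\in[1,n],\quad\nu\in[p',p'n^{1/q}]. \tag{A.2}$$

Choose coordinates in which $A$ is block diagonal, with one block for each distinct real part. Coordinate $i$ belongs to a block with real part $\lambda_i$ and size $n_i$.

Choose $c_0\ge1$ so that $\|\zeta(0)\|_\infty\le e^{c_0}$ and so that the following holds in each block for all $T\ge0$. In the maximum norm, both the norm of $e^{AT}$ and the contribution of $v$ over a time $T$ are at most $\frac14e^{c_0+(\lambda_i+\varepsilon)T}$.

**The design.** Time is divided into stages. At the start $\vartheta_k$ of stage $k$, both sides know a center $\hat\zeta_k$ and a vector $z\in[c_0,\infty)^n$ that is constant on blocks. They satisfy $|\zeta_i(\vartheta_k)-\hat\zeta_{k,i}|\le e^{z_i}$ for all $i$. Initially $\vartheta_0=0$, $\hat\zeta_0=0$ and $z_i=c_0$. Define

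$$L_k\triangleq\|z\|_q,\qquad T_k\triangleq\sqrt{L_k},\qquad\vartheta_{k+1}\triangleq\vartheta_k+T_k,\qquad\pi_i\triangleq(z_i/L_k)^{q-1}.$$

Let $i^*$ be the first index that maximizes $z_i$, and put

$$d\triangleq\frac{\sum_i\pi_i}{\pi_{i^*}},\qquad\nu\triangleq p'\sum_i\pi_i,\qquad\xi\triangleq\frac{\nu R\ln2}d=p'\pi_{i^*}R\ln2.$$

Since $\|\pi\|_{q/(q-1)}=1$, the pair $(d,\nu)$ lies in the range of (A.2).

During the stage, the estimate is $\hat\zeta(t)=e^{A(t-\vartheta_k)}\hat\zeta_k$. The transmitter runs a fresh copy of $\mathsf P(\mu_\xi)$ from time $\vartheta_k$ with $b_0=\Delta$, and discards attempts scheduled after $\vartheta_{k+1}$. This respects (3).

The bits describe successive bisections of the uncertainty intervals for $\zeta(\vartheta_k)$, cycling through the coordinates in the block of $i^*$. Lost bits are sent again. If $S$ packets arrive during the stage, each half-width in that block is reduced to at most $2\cdot2^{-RS/n_{i^*}}e^{z_{i^*}}$.

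At the end of the stage, the refined center is multiplied by $e^{AT_k}$. By the choice of $c_0$, the error bound at $\vartheta_{k+1}$ holds with

$$z_i'\triangleq\Big(z_i-\frac{RS\ln2}{n_{i^*}}\,\mathbb 1[\lambda_i=\lambda_{i^*}]\Big)^++(\lambda_i+\varepsilon)T_k+c_0. \tag{A.3}$$

The design does not depend on $\kappa$ or $\eta$.

**Drift over one stage.** Since $S\le T_k/\Delta$ and $T_k\ge1$, we have $\|z'-z\|_q\le c_1\sqrt{L_k}$. Since $z_{i^*}\ge n^{-1/q}L_k$, the positive part in (A.3) can be dropped once $L_k$ is large.

For $q\ge2$, the standard smoothness inequality for the $q$-norm reads

$$\|z+y\|_q^2\le\|z\|_q^2+2\|z\|_q\,\pi^{\rm T}y+(q-1)\|y\|_q^2.$$

Taking $y=z'-z$ gives $L_{k+1}\le L_k+\pi^{\rm T}(z'-z)+c_2$. The weights $\pi_i/\pi_{i^*}$ lie in $[0,1]$ and add up to $d$, so $\sum_i\pi_i\lambda_i\le\pi_{i^*}h(d)$. For large $L_k$, it follows from (A.3) and (A.2) that

$$p'(L_{k+1}-L_k)\le\nu\Big(\frac{h(d)}d+\varepsilon\Big)T_k-\xi S+c_3\le(\Lambda(\xi)-2\gamma)T_k-\xi S+c_3.$$

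Let $\mathcal F_k$ be generated by $\omega_{\rm A}$ and the transmitter's draws before stage $k$. Given $\mathcal F_k$, the attack from time $\vartheta_k$ onward is that of a $(\kappa,\eta+1)$-attacker, so (13) applies. Its prefactor is uniformly bounded, because $\beta\le\ell\le\xi\le p'R\ln2$ and $\alpha\le\xi/(\rho\Delta)$. Hence, for large $L_k$,

$$\mathbb E[e^{p'L_{k+1}}\mid\mathcal F_k]\le c_4e^{p'L_k-2\gamma T_k}.$$

Once $L_k$ exceeds a threshold depending on $(\kappa,\eta)$, we also have $c_4\le e^{\gamma T_k}$. Below that threshold, $L_{k+1}$ is bounded. In all cases, therefore,

$$\mathbb E[e^{p'L_{k+1}}\mid\mathcal F_k]\le e^{p'L_k-\gamma T_k}+c_5. \tag{A.4}$$

**Proof of (A.1).** Fix $t$, and let $N$ satisfy $\vartheta_N\le t<\vartheta_{N+1}$. Then $N\le t$, and $\{N>k\}=\{\vartheta_{k+1}\le t\}\in\mathcal F_k$. Multiply (A.4) by $e^{\gamma\vartheta_{k+1}}\mathbb 1[N>k]$, take expectations, and sum over $k$. Since stages have length at least $1$, we obtain

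$$\mathbb E\big[e^{\gamma\vartheta_N+p'L_N}\big]\le e^{p'L_0}+\frac{c_5e^{\gamma t}}{1-e^{-\gamma}}.$$

As $\vartheta_N\ge t-\sqrt{L_N}$, the expectation $\mathbb E[\exp(p'L_N-\gamma\sqrt{L_N})]$ is bounded uniformly in $t$.

Throughout stage $N$ we have $\|\tilde\zeta\|\le c_6\exp\big(L_N+(\lambda_1+\varepsilon)\sqrt{L_N}\big)$. Because $p<p'$, the $p$th power of this bound is at most $c_7\exp(p'L_N-\gamma\sqrt{L_N})$. Finally, the interval $[t,t+1]$ meets only the stages that contain $t$ and $t+1$. This proves (A.1). ∎
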